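\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb,mathrsfs}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prp}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}
\def\R{\mathbb R}\def\N{\mathbb N}\def\P{\mathbb P}\def\Q{\mathbb Q}
\def\E{\mathbb E}\def\W{\mathbb W}\def\HH{\mathbb H}\def\BB{\mathbb B}
\def\d{{\rm d}}\def\e{{\rm e}}\def\vv{\varepsilon}\def\si{\sigma}
\def\A{\mathscr A}\def\G{\mathcal G}\def\K{\mathcal K}\def\Var{{\rm Var}}

\title{\bf Talagrand Inequality for Stochastic Reaction Diffusion Equations with Correlated Initial Values: Counterexamples and the Optimal Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Consider the stochastic reaction diffusion equation on $[0,1]$ with space-time white noise, a Lipschitz drift and a bounded Lipschitz diffusion coefficient $\si$. For initial values independent of the noise, the Talagrand inequality is known to pass from the initial law to the free path space. For every non-constant $\si$ we construct an initial value for which this is destroyed by arbitrarily small Gaussian correlations with the noise. If $\si$ is also periodic and nowhere zero, the Brownian bridge is such an initial value. For Lipschitz functionals of a Gaussian sequence whose joint law with the noise is Gaussian and equivalent to the product law, we prove $\W_2^2\le CH\exp[C(\log^+H^{-1})^{2/3}]$, where $H$ is the relative entropy. Examples with a degenerate $\si$ show that the order of this loss is optimal.
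\end{abstract}

\section{Introduction}
Let $(S,\rho)$ be a Polish space and $\mathscr P(S)$ the set of its Borel probability measures. For $P,Q\in\mathscr P(S)$ put
$$\W_2(Q,P)^2=\inf_\pi\int_{S\times S}\rho^2\,\d\pi,\qquad H(Q|P)=\int_S\log\frac{\d Q}{\d P}\,\d Q,$$
where $\pi$ runs over the couplings of $Q$ and $P$, and $H(Q|P)=\infty$ unless $Q\ll P$. We say that $P$ satisfies the transportation cost inequality (TCI) if, for some $C<\infty$,
$$\W_2(Q,P)^2\le CH(Q|P),\qquad Q\in\mathscr P(S).$$
It satisfies the Poincar\'e inequality if $\Var_P(F)\le CP(|\nabla F|^2)$ for all bounded Lipschitz $F$, where $|\nabla F|$ is the local Lipschitz constant.

The TCI goes back to Talagrand \cite{T} for Gaussian measures on $\R^d$, and holds on abstract Wiener spaces with the Cameron--Martin distance \cite{FU}. Djellout, Guillin and Wu \cite{DGW} obtained it for diffusion processes from the Girsanov theorem. For stochastic reaction diffusion equations with space-time white noise and the uniform distance, it was proved in \cite{KS} for additive noise and in \cite{SZ} for multiplicative noise. Wang and Zhang \cite{WZ} then treated random initial values, using a splitting from \cite{BWY}. They showed that the law of the solution satisfies the TCI if and only if the initial law does, the Brownian bridge being one of their examples. This has since been carried over to the whole line \cite{LSZ}, and invariant measures are treated in \cite{SZ2}.

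These results on random initial values require the initial value to be independent of the noise. In this paper we ask how far that hypothesis can be relaxed. Equations with anticipating initial values have been studied before, see e.g. \cite{MZ}, but we know of no work on their transportation inequalities. We consider a very mild dependence: the initial value is a Lipschitz functional of a Gaussian sequence, whose joint law with the noise is Gaussian and equivalent to the product law. The input of the equation then satisfies the TCI, and no anticipating calculus is needed to define the solution.

Under the assumptions of \cite{WZ} on the coefficients, we prove that the TCI holds throughout this class \emph{if and only if the noise is additive}. For each non-constant diffusion coefficient $\si$, even a smooth and uniformly elliptic one, there is an initial value for which both the TCI and the Poincar\'e inequality fail for a dense $G_\delta$ set of rank one correlations. For $\si(u)=2+\sin u$, for instance, it suffices to start from a Brownian bridge and to correlate its midpoint with the noise, and the correlation may be arbitrarily small. We also determine what is left of the inequality. In the whole class one has
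\begin{equation}\label{LOSS}
\W_2^2\le CH\exp\big[C(\log^+H^{-1})^{2/3}\big],
\end{equation}
and for $\si(u)=u^+\wedge1$ with zero drift, the exponent cannot be replaced by any $o((\log H^{-1})^{2/3})$ as $H\to0$.

The idea of the counterexamples is as follows. When the correlated normal variable takes a large value, the noise acquires a mean, which enters the equation as a reaction term proportional to $\si(u)$. For any non-constant $\si$ we find such a term, square integrable and eventually self-similar, that makes one trajectory unstable. Nearby solutions split into two well separated families with very little mass between them. The upper bound \eqref{LOSS} is related to the work of Riedel \cite{R} and Gasteratos and Jacquier \cite{GJ} on Gaussian functionals with unbounded local Lipschitz constants. They weaken the transportation cost, while we keep the quadratic cost and find the sharp loss in the entropy.

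Section 2 contains two general results, one for lower and one for upper bounds. The counterexamples for general $\si$ are constructed in Section 3. Inequality \eqref{LOSS} and its optimality are proved in Section 4.

\section{Two general results}
Let $r>0$ and $\delta\in(0,\frac12)$. A pair of Borel sets $(A,B)$ is called an \emph{$(r,\delta)$-bottleneck} of $P\in\mathscr P(S)$ if
$$\rho(A,B)\ge r,\qquad P(B)>\tfrac12,\qquad P((A\cup B)^c)<\delta P(A).$$
This property is preserved under small changes of $P$ in total variation.

\begin{prp}\label{P1}
If $(A,B)$ is an $(r,\delta)$-bottleneck of $P$, there is $Q\in\mathscr P(S)$ such that
$$8\delta^2P(A)^2\le H(Q|P)\le8\delta^2P(A),\qquad \W_2(Q,P)^2\ge\frac{r^2}{8\delta}H(Q|P).$$
Moreover, the Poincar\'e constant of $P$ is at least $r^2/(18\delta)$.
\end{prp}

\begin{proof}
Take $Q=\big(1+2\delta1_A-2\delta\frac{P(A)}{P(B)}1_B\big)P$. The entropy bounds follow from Pinsker's inequality and from $H(Q|P)\le\Var_P(\d Q/\d P)$. Every coupling gives $A\times B$ mass at least $Q(A)-P(B^c)\ge\delta P(A)$, so $\W_2(Q,P)^2\ge r^2\delta P(A)$. Finally, $F=1\wedge(2-3\rho(\cdot,A)/r)^+$ satisfies $\Var_P(F)\ge P(A)/2$ and $P(|\nabla F|^2)\le9r^{-2}\delta P(A)$.
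\end{proof}

The second result uses the Hamilton--Jacobi method of \cite{BGL}. It is in the spirit of \cite{CG}, where the Poincar\'e inequality is used to estimate $\W_2$ for bounded densities.

\begin{prp}\label{P2}
Equip $\R^m$ with the norm $|\cdot|_\infty$. Let $X$ be a random vector with absolutely continuous law $\mu$, and let $J\ge0$ be a square integrable random variable. Assume that $\E\e^{\alpha|X|_\infty^2}\le K$ for some $\alpha,K>0$, and that
\begin{equation}\label{WP}
\Var f(X)\le\E\big[J^2|\nabla f(X)|_1^2\big],\qquad f\in C_b^1(\R^m).
\end{equation}
Then there is $C$, depending only on $\alpha$ and $K$, such that for all $M\ge1$ and $\nu\in\mathscr P(\R^m)$,
\begin{equation}\label{WM}
\W_2(\nu,\mu)^2\le C\big(M^2H(\nu|\mu)+\e^{-M^2/C}+\E[J^21_{\{J>M\}}]\big).
\end{equation}
\end{prp}

\begin{proof}
Assume $H:=H(\nu|\mu)<\infty$. By mollification, \eqref{WP} extends to bounded Lipschitz $f$. Let $\mathcal T$ be the optimal transportation cost between $\nu$ and $\mu$ for $c(x,y)=\frac12(|x-y|_\infty\wedge M)^2$, and set $f_t(x)=\inf_y\{f(y)+|x-y|_\infty^2/(2t)\}$. By Kantorovich duality, $\mathcal T\le\sup_f\{\nu(f_1)-\mu(f)\}$, where $f$ is $M$-Lipschitz with oscillation at most $M^2/2$. Each $f_t$ inherits these two properties, and $\partial_tf_t=-\frac12|\nabla f_t|_1^2$ a.e.

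Let $\mu_t=(1-t)^2\mu+(2t-t^2)\nu$. For a.e. $t\in(0,1)$,
$$\frac{\d}{\d t}\mu_t(f_t)\le-\frac{(1-t)^2}2\mu(|\nabla f_t|_1^2)+2(1-t)(\nu-\mu)(f_t).$$
If $g$ has oscillation at most $1$, the entropy inequality and $\e^x\le1+x+x^2$ for $|x|\le1$ give $(\nu-\mu)(g)\le H+\Var_\mu(g)$. Taking $g=(1-t)f_t/(4M^2)$ and using \eqref{WP}, we bound the last term above by
$$8M^2H+\frac{(1-t)^2}{2M^2}\Var_\mu(f_t)\le8M^2H+\frac{(1-t)^2}2\Big(\mu(|\nabla f_t|_1^2)+\E[J^21_{\{J>M\}}]\Big).$$
Hence $\mathcal T\le8M^2H+\E[J^21_{\{J>M\}}]$.

Next, with $\psi(x)=|x|_\infty^21_{\{|x|_\infty>M/2\}}$ we have $|x-y|_\infty^2\le2c(x,y)+4\psi(x)+4\psi(y)$. The entropy inequality gives
$$\tfrac\alpha2\nu(\psi)\le H+\log\mu(\e^{\alpha\psi/2})\le H+K\e^{-\alpha M^2/8},$$
and the same bound holds for $\frac\alpha2\mu(\psi)$. This proves \eqref{WM}.
\end{proof}

\section{Failure of the TCI for correlated initial values}
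Fix $T>0$. Let $E=\{f\in C([0,1]):f(0)=f(1)=0\}$ and $E_T=C([0,T];E)$, both with the uniform norm, and let $\W_{2,T}$ be the Wasserstein distance on $\mathscr P(E_T)$. Let $\BB$ be the open unit ball of $\HH=L^2([0,T]\times[0,1])$. Consider
\begin{equation}\label{E}
\d u_t(x)=\tfrac12u_t''(x)\,\d t+b(u_t(x))\,\d t+\si(u_t(x))\,W(\d t,\d x),\qquad u_t\in E,
\end{equation}
where $W$ is a space-time white noise. We use the assumption of \cite{WZ}:
\begin{itemize}
\item[{\bf(H)}] $b,\si:\R\to\R$ are Lipschitz, and $\sup|\si|<\infty$.
\end{itemize}
Write $P_t$ and $p_t$ for the Dirichlet heat semigroup and kernel, and
$$\K[F](t,x)=\int_0^tP_{t-s}F_s(x)\,\d s,\qquad I[F](t,x)=\int_0^t\!\!\int_0^1p_{t-s}(x,y)F_s(y)\,W(\d s,\d y).$$
When $u_0$ is independent of $W$, there is a unique solution $u=P_\cdot u_0+\K[b(u)]+I[\si(u)]$, see \cite{W}. The operator $\K$ is bounded from $\HH$ to $E_T$. For an adapted field $F$ with values in a Hilbert space, the usual kernel estimates and the Burkholder inequality give
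\begin{equation}\label{BDG}
\|I[F](t,x)-I[F](t',x')\|_{L^p}\le C\sqrt p\,\sup_{s,y}\|F_s(y)\|_{L^p}\big(|t-t'|^{1/4}+|x-x'|^{1/2}\big),
\end{equation}
with $C$ independent of $p\ge2$. We use this together with Kolmogorov's criterion, whose constants are uniform for $p\ge12$.

Let $G=(G_i)_{i\ge1}$ be a sequence of independent standard normal variables, and put $Z=G_1$. Let $\P_0$ be the probability on the $\si$-field generated by $(G,W)$ under which $G$ and $W$ are independent.
\begin{itemize}
\item An initial value is \emph{admissible} if $u_0=\Psi(G)$ for a Borel map $\Psi:\R^\N\to E$ with $\|\Psi(g+a)-\Psi(g)\|_\infty\le L|a|_{\ell^2}$ for some $L$ and all $g\in\R^\N$, $a\in\ell^2$.
\item A probability $\P$ is \emph{admissible} if it is equivalent to $\P_0$, and under $\P$ the pair $(G,W)$ is jointly Gaussian with the same two marginals as under $\P_0$.
\end{itemize}
We solve \eqref{E} under $\P_0$. Stochastic integrals are unchanged by an equivalent change of measure, so the same field $u$ solves \eqref{E} under $\P$. Its law is denoted by $\Pi\in\mathscr P(E_T)$.

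Every Gaussian measure on a separable Fr\'echet space satisfies the TCI for the Cameron--Martin distance with constant $2$ (\cite{FU}, \cite[Theorem 1.2]{R}), and the TCI is stable under Lipschitz maps. So the law of an admissible $u_0$ satisfies the TCI, and by \cite[Theorem 3.1]{WZ} so does $\Pi$ when $\P=\P_0$. The Brownian bridge is admissible through its Schauder expansion $u_0=\sum_iG_i\phi_i$. Here $\phi_1(x)=\phi(x):=x\wedge(1-x)$, and $Z=2u_0(\frac12)$.

The counterexamples involve only rank one correlations. For $h\in\BB$ put $\xi=W-Zh$ and
$$\Q_h=\e^{ZW(h)-Z^2|h|_\HH^2/2}\,\P_0,\qquad \P_h=\frac1{\sqrt{1-|h|_\HH^2}}\exp\Big[-\frac{\xi(h)^2}{2(1-|h|_\HH^2)}\Big]\,\Q_h.$$
Under $\Q_h$, $\xi$ is a white noise independent of $G$. Under $\P_h$ it is still independent of $G$ and has covariance ${\rm Id}-h\otimes h$. Thus $\P_h$ is admissible, and the covariance of $Z$ and $W(g)$ is $\langle h,g\rangle_\HH$. Note that
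\begin{equation}\label{DOM}
\P_h(\,\cdot\,|Z)\le(1-|h|_\HH^2)^{-1/2}\,\Q_h(\,\cdot\,|Z).
\end{equation}
Let $\Pi_h$ be the law of $u$ under $\P_h$. By Scheff\'e's lemma, $\P_h$ and $\Pi_h$ are continuous in $h$ for the total variation distance.

\begin{thm}\label{T1}
Assume {\bf(H)}.
\begin{enumerate}
\item[$(1)$] If $\si$ is constant, then $\Pi$ satisfies the TCI for all admissible $u_0$ and $\P$.
\item[$(2)$] If $\si$ is not constant, there is a Lipschitz map $\Psi:\R\to E$ such that, for $u_0=\Psi(Z)$ and all $h$ in a dense $G_\delta$ subset of $\BB$, the law $\Pi_h$ satisfies neither the TCI nor the Poincar\'e inequality.
\item[$(3)$] If $\si$ is non-constant, periodic and nowhere zero, the conclusion of $(2)$ holds when $u_0$ is the Brownian bridge and $Z=2u_0(\frac12)$.
\end{enumerate}
\end{thm}

The proof rests on two deterministic lemmas, in variables $(s,y)\in[1,\infty)\times\R$. Let $P^\R_t$ and $p_t^\R$ be the heat semigroup and kernel on $\R$, and put $\G[F](s)=\int_1^sP^\R_{s-s'}F(s')\,\d s'$. For a bounded compactly supported $V$, the change of variables $\eta=y/\sqrt s$, $t=\log s$ turns $\partial_s\psi=\frac12\partial_y^2\psi+s^{-1}V(y/\sqrt s)\psi$ into $\partial_t\psi=\mathcal L_V\psi$, where
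$$\mathcal L_V=\tfrac12\partial_\eta^2+\tfrac\eta2\partial_\eta+V\quad\text{on }L^2(\e^{\eta^2/2}\d\eta);$$
cf. \cite{EK}. This operator is unitarily equivalent to $\frac12\partial_\eta^2-\frac{\eta^2}8-\frac14+V$ on $L^2(\R)$. So it is self-adjoint with discrete spectrum, and its largest eigenvalue $\Lambda(V)$ is simple with a strictly positive eigenfunction. Its form domain embeds into the continuous functions vanishing at infinity.

The first lemma provides an unstable trajectory $v$, driven by a control $k$.

\begin{lem}\label{L1}
Let $\si$ be bounded, Lipschitz and non-constant. There exist $r\in(0,\frac12]$, $R\ge1$, a bounded continuous $v$ and a measurable $k$ on $[1,\infty)\times\R$ with the following properties.
\begin{enumerate}
\item[$(a)$] $v(s)=P^\R_{s-1}v(1)+\G[k\si(v)](s)$, and $|k|\le Rs^{-1}1_\Delta$ for $\Delta=\{(s,y):s\ge1,\ |y|\le R\sqrt s\}$. Moreover, $\si$ is differentiable at $v(s,y)$ for a.e. $(s,y)\in\{k\ne0\}$.
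\item[$(b)$] For $s\ge2$ one has $v=U(y/\sqrt s)$ and $k=s^{-1}\kappa(y/\sqrt s)$ for some functions $U,\kappa$, and $\Lambda(V_-)\ge2$, where
$$V_-(\eta)=\inf_{0<|w|\le r}\kappa(\eta)\,\frac{\si(U(\eta)+w)-\si(U(\eta))}w.$$
\end{enumerate}
If $\si$ has no zero, one may take $v(1)=0$.
\end{lem}

\begin{proof}
Since $\si^2$ is Lipschitz and non-constant, $\si\si'\ne0$ on a set of positive measure. So there are $c>0$, $r\in(0,\frac12]$, $\iota\in\{-1,1\}$ and a bounded Borel set $\Sigma$ of differentiability points of $\si$, with Lebesgue measure $|\Sigma|>0$, such that
$$|\si(a)|\ge c,\qquad\iota\,\frac{\si(a+w)-\si(a)}{w\,\si(a)}\ge c,\qquad a\in\Sigma,\ 0<|w|\le r.$$
Define $\Phi$ by $\Phi(0)=0$ and $\Phi'(a)=2+\iota|\Sigma\cap(-\infty,a]|/|\Sigma|\in[1,3]$. For $M>0$ define the bounded increasing function $U$ by $\Phi(U(\eta))=M\int_0^\eta\e^{-x^2/2}\d x$. The right side is annihilated by $\partial_\eta^2+\eta\partial_\eta$, so a.e.
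$$-\tfrac12(U''+\eta U')=\kappa\,\si(U),\qquad\kappa:=1_\Sigma(U)\,\frac{\iota\,(U')^2}{2|\Sigma|\,\Phi'(U)\,\si(U)}.$$
For large $M$ we have $\Sigma\subset U([-\frac12,\frac12])$, so $\kappa$ is bounded and supported in $[-\frac12,\frac12]$. Then $v=U(y/\sqrt s)$ and $k=s^{-1}\kappa(y/\sqrt s)$ satisfy $(a)$. Since $U'\ge M/4$ on $[-\frac12,\frac12]$,
$$V_-\ge\frac{cM}{24|\Sigma|}1_\Sigma(U)\,U'\ge0,\qquad\int_{-1/2}^{1/2}V_-\,\d\eta\ge\frac{cM}{24}.$$
Insert into the Rayleigh quotient a fixed smooth function supported in $[-1,1]$ and equal to $1$ on $[-\frac12,\frac12]$. This gives $\Lambda(V_-)\ge2$ for large $M$.

If $\si$ has no zero, replace $v$ by $\chi_1(s)\chi_2(y/\sqrt s)v$. Here $\chi_1$ is smooth with $\chi_1(1)=0$ and $\chi_1=1$ on $[2,\infty)$, and $\chi_2\in C_c^\infty(\R)$ equals $1$ on $[-1,1]$. For the new $v$ put $k=(\partial_sv-\frac12\partial_y^2v)/\si(v)$. The bound on $k$ holds with a larger $R$, and $V_-$ is unchanged on $[-1,1]$, so $(b)$ holds. The gradient of a locally Lipschitz function vanishes a.e. on the preimage of a null set. Applying this to $v$ and then to $\partial_yv$, we see that $k=0$ a.e. where $\si$ is not differentiable at $v$.
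\end{proof}

Fix $v$ and $k$, and note that $k\in L^2(\Delta)$. Put $\Delta_S=\Delta\cap\{s\le S\}$ and $\|\zeta\|_*=\sup_\Delta|\zeta(s,y)|/s$. Functions on $\Delta_S$ are extended by zero. For $\vv\in(0,\frac12)$ let $\A^\pm_\vv$ be the set of $w\in C(\Delta_{1/\vv})$ for which there is $(s,y)\in\Delta_{1/\vv}$ with
$$\pm w(s,y)\ge r\qquad\text{and}\qquad\pm w\ge-r/2\ \text{ on }\Delta_s.$$
These sets are closed. Their uniform distance is at least $r/2$, as one sees by comparing an element of each at the earlier of their two points $(s,y)$. The next lemma shows that a perturbation $w$ of $v$ falls into one of them, unless its initial offset $\theta$ is close to a threshold.

\begin{lem}\label{L2}
There exist $\delta_1>0$ and a $\|\cdot\|_*$-bounded linear functional $\ell$ with the following property. Let $K,\gamma>0$, and let $\vv$ be small enough in terms of $K$ and $\gamma$. Suppose that $\theta\in\R$ and $w,\zeta\in C(\Delta_{1/\vv})$ satisfy
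\begin{equation}\label{PE}
w=\vv\theta+\vv\zeta+\G\big[k\{\si(v+w)-\si(v)\}\big]\quad\text{on }\Delta_{1/\vv}.
\end{equation}
Then $w\in\A_\vv^\pm$ in each of the following cases:
\begin{enumerate}
\item[$(i)$] $\pm\theta\ge1$ and $\|\zeta\|_*\le\delta_1|\theta|$;
\item[$(ii)$] $|\theta|\vee\|\zeta\|_*\le K$ and $\pm(\theta+\ell(\zeta))\ge\gamma$.
\end{enumerate}
\end{lem}

\begin{proof}
Put $V_0=k\si'(v)$. Let $V=k\{\si(v+w)-\si(v)\}/w$, with $V=V_0$ where $w=0$. Both are bounded by $C_0s^{-1}1_\Delta$ for a constant $C_0$. The function $\bar w=\theta+\vv^{-1}\G[Vw]$ is defined on $[1,1/\vv]\times\R$, and
\begin{equation}\label{LIN}
\bar w=\theta+\G[V(\bar w+\zeta)],\qquad w=\vv(\bar w+\zeta)\ \text{ on }\Delta_{1/\vv}.
\end{equation}
For given $V$ these relations are linear, so we only treat the sign $+$. Let $\tau$ be the first $s$ with $\max_{\Delta_s}|w|\ge r$, or $\tau=1/\vv$ if there is none. For $2\le s\le\tau$ we have $V\ge s^{-1}V_-(y/\sqrt s)$ a.e.

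(1) \emph{A trapping estimate.} Let $\varphi_-$ be the principal eigenfunction of $\mathcal L_{V_-}$ with maximum $1$. Put $c_0=\min_{[-R,R]}\varphi_-$ and $\delta_0=c_0/(4C_0+4)$. Suppose that for some $s_0\in[2,\tau]$ and $m>0$,
\begin{equation}\label{TR}
\bar w(s_0,y)\ge m\{\varphi_-(y/\sqrt{s_0})-\delta_0\}\ \ (y\in\R),\qquad s_0\|\zeta\|_*\le\delta_0m.
\end{equation}
Let $\psi$ solve $\partial_s\psi=\frac12\partial_y^2\psi+V\psi$ with $\psi(s_0)=\bar w(s_0)+\delta_0m$. By the Feynman--Kac formula and $\Lambda(V_-)\ge2$,
$$\psi(s,y)\ge m(s/s_0)^2\varphi_-(y/\sqrt s),\qquad s_0\le s\le\tau.$$
For these $s$ we therefore have, on $\Delta$,
$$|\zeta-\delta_0m|\le\frac{2\delta_0ms}{s_0}\le\frac{2\delta_0s_0}{c_0s}\,\psi.$$
The function $\bar w+\delta_0m-\psi$ vanishes at $s_0$ and solves the equation of $\psi$ with the source $V(\zeta-\delta_0m)$. The modulus of this source is at most $2C_0\delta_0c_0^{-1}s_0s^{-2}\psi$. Since the propagator preserves positivity, Duhamel's formula gives $|\bar w+\delta_0m-\psi|\le2C_0\delta_0c_0^{-1}\psi$. Hence
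$$w\ge\tfrac12\vv\psi\ge\tfrac12\vv c_0m(s/s_0)^2\quad\text{on }\Delta\cap\{s_0\le s\le\tau\}.$$
In particular, if $\vv\le c_0m/(2rs_0^2)$, then $w\ge r$ somewhere at time $\tau$. For such $\vv$, \eqref{TR} implies $w\in\A_\vv^+$ provided $w\ge-r/2$ on $\Delta_{s_0}$.

(2) \emph{Case $(i)$.} By \eqref{LIN}, $\bar w\ge\e^{-C_0}\theta-C_0\e^{C_0}\|\zeta\|_*$ for $s\le2$. Put $m=\e^{-C_0}\theta/2$. If $\delta_1$ is small, then $\bar w\ge m$ for $s\le2$ and $2\|\zeta\|_*\le\delta_0m$, so $w>0$ on $\Delta_2$. If $\tau\le2$ we are done. Otherwise step (1) applies with $s_0=2$.

(3) \emph{Case $(ii)$.} Let $w^0$ solve $w^0=\theta+\G[V_0(w^0+\zeta)]$ on $[1,\infty)\times\R$. Put $V_1=\kappa\si'(U)\ge V_-$ and $\Lambda=\Lambda(V_1)\ge2$, and let $\varphi>0$ be a principal eigenfunction of $\mathcal L_{V_1}$. For $t\ge\log2$, the function $g_t(\eta)=w^0(\e^t,\e^{t/2}\eta)-\theta$ is a mild solution of
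$$\partial_tg=\mathcal L_{V_1}g+V_1\{\theta+\zeta(\e^t,\e^{t/2}\,\cdot)\}.$$
In $L^2(\e^{\eta^2/2}\d\eta)$ the source has norm at most $C\e^t(|\theta|+\|\zeta\|_*)$. The initial value lies in this space, since $|g_{\log2}(\eta)|\le C(|\theta|+\|\zeta\|_*)\exp[-((|\eta|-R)^+)^2]$.

Take $\Lambda'\in(1,\Lambda)$ above the second eigenvalue. By the spectral theorem and the embedding of the form domain, $\e^{t\mathcal L_{V_1}}$ maps $\varphi^\perp$ into $L^\infty$ with norm at most $C(1+t^{-1/2})\e^{\Lambda't}$. So Duhamel's formula gives a bounded linear functional $c(\theta,\zeta)$ with
\begin{equation}\label{AS}
\sup_y\big|w^0(s,y)-c(\theta,\zeta)s^\Lambda\varphi(y/\sqrt s)\big|\le Cs^{\Lambda'}(|\theta|+\|\zeta\|_*),\qquad s\ge3.
\end{equation}
For $(\theta,\zeta)=(1,0)$ we have $w^0(2,\cdot)\ge\e^{-C_0}$. Thus $w^0$ dominates a positive multiple of $s^\Lambda\varphi(y/\sqrt s)$ for $s\ge2$, and $c(1,0)>0$. Normalize $\varphi$ so that $c(\theta,\zeta)=\theta+\ell(\zeta)$. This defines $\ell$.

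As $\varphi_-$ vanishes at infinity, there is $m_0>0$ with $\gamma\varphi\ge m_0(\varphi_--\delta_0/3)$. By \eqref{AS} we can choose $s_0$, depending only on $K$ and $\gamma$, such that for $m=m_0s_0^\Lambda$,
$$w^0(s_0,y)\ge m\{\varphi_-(y/\sqrt{s_0})-2\delta_0/3\},\qquad s_0K\le\delta_0m.$$
By \eqref{LIN} and Gronwall's inequality, $|w|\le C_1\vv$ on $\Delta_{s_0}$, with $C_1=C_1(K,\gamma)$. So for small $\vv$ we have $\tau>s_0$ and $w\ge-r/2$ on $\Delta_{s_0}$. On this set,
$$|V-V_0|\le|k|\sup_{0<|a|\le C_1\vv}\Big|\frac{\si(v+a)-\si(v)}a-\si'(v)\Big|,$$
which tends to $0$ in $L^2(\Delta_{s_0})$ by Lemma \ref{L1}$(a)$. The operator $\G$ is bounded from $L^2(\Delta_{s_0})$ to $L^\infty([1,s_0]\times\R)$. Another use of Gronwall's inequality shows that $\bar w-w^0\to0$ uniformly on $[1,s_0]\times\R$, and uniformly in $(\theta,\zeta)$ as in $(ii)$. Hence \eqref{TR} holds for small $\vv$, and step (1) finishes the proof.
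\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
(1) \emph{Additive noise.} Under an admissible $\P$, the covariance of $(G,W)$ on $\ell^2\oplus\HH$ is at most twice the identity. So a unit Cameron--Martin vector of the Gaussian element $(G,I[1])\in\R^\N\times E_T$ has the form $(a,\K[g])$ with $|a|^2_{\ell^2}+|g|_\HH^2\le2$. For constant $\si$, Gronwall's inequality shows that $u$ is a Lipschitz function of $P_\cdot\Psi(G)+\si I[1]\in E_T$. Thus $u$ is Lipschitz for the Cameron--Martin distance, and the first assertion follows from the Gaussian TCI.

The remaining steps prove the other two assertions together. For the third one we take $v(1)=0$ in Lemma \ref{L1}.

(2) \emph{The initial value and the correlation.} For $\vv>0$ we identify $(s,y)$ with
$$t=\vv^4(s-1),\qquad x=\tfrac12+\vv^2y.$$
For small $\vv$, $\Delta_{1/\vv}$ becomes a subset of $[0,T\wedge\vv^3]\times[\frac14,\frac34]$. Set $v_\vv(x)=v(1,y)$ and $k_\vv(t,x)=\vv^{-4}k(s,y)1_{\{s\le1/\vv\}}$. Then $|k_\vv|_\HH\le\vv^{-1}\|k\|_{L^2}$.

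Choose $z_1\ge10$ and $z_{j+1}\ge2z_j$. For the third assertion, let each $z_j/2$ be a period of $\si$. Let $(n_j)$ be a sequence of positive integers taking every value infinitely often, and put $\vv_j=n_j/z_j$.

For the second assertion, fix a continuous $\chi$ supported in $[\frac14,\frac34]$ and equal to $1$ on $[\frac38,\frac58]$. Set
$$f_j=\chi v_{\vv_j}+(1-\chi)z_j\phi,\qquad a_j=0,\qquad Y=0.$$
Let $\Psi(z)=f_j+(z-z_j)\phi$ for $|z-z_j|\le2$, let $\Psi(z)=z\phi$ for $z\le0$, and interpolate affinely in the gaps. Since $\|f_j\|_\infty\le Cz_j$, the map $\Psi$ is Lipschitz. For $u_0=\Psi(Z)$ we have $Z=4u_0(\frac14)$.

For the third assertion, set $f_j=z_j\phi$, $a_j=z_j/2$ and $Y=u_0-Z\phi$. Then $Y$ consists of Brownian bridges over $[0,\frac12]$ and $[\frac12,1]$, and depends only on $(G_i)_{i\ge2}$.

In both cases $Z$ is a $4$-Lipschitz function of the path $u\in E_T$, we have $\si(\cdot+a_j)=\si$, and
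\begin{equation}\label{IV}
u_0=f_j+(Z-z_j)\phi+Y\ \text{ if }|Z-z_j|\le2,\qquad|f_j-a_j-v_{\vv_j}|(x)\le Cz_j|x-\tfrac12|.
\end{equation}

Fix a bounded $h_0\in\BB$ and an integer $n$ with $|h_0|_\HH+\|k\|_{L^2}/n<1$. We let $j\to\infty$ along $\{j:n_j=n\}$ and drop the index $j$. Thus $\vv\to0$ and $z=n/\vv$. Constants below may depend on $h_0$ and $n$, but not on $\vv$. Put
$$h=h_0+\frac{k_\vv}z,\qquad\theta=\frac{Z-z}{2\vv},\qquad w(s,y)=u_t(x)-a-v(s,y).$$
Then $|h-h_0|_\HH\le\|k\|_{L^2}/n$, so the constant in \eqref{DOM} stays bounded.

(3) \emph{Reduction to Lemma \ref{L2}.} We work under $\Q_h$, conditionally on $\theta$, with $|\theta|\le1/\vv$. Let $\tilde I$ be the stochastic convolution of $\si(u)$ with the white noise $\xi$. Then $u=P_\cdot u_0+\K[b(u)+Zh\si(u)]+\tilde I$. Let $\K^\R$ be the analogue of $\K$ on the whole line, so that $\K^\R[k_\vv\si(u)]=\G[k\si(v+w)]$ for $s\le1/\vv$. By Lemma \ref{L1}$(a)$ and \eqref{IV}, equation \eqref{PE} holds with
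\begin{align}
\vv\zeta&=(P_tf-a-P_t^\R v_\vv)+P_tY+\tilde I+\mathcal R,\label{ZE}\\
\mathcal R&=\vv\theta(2P_t\phi-1)+\K[b(u)+Zh_0\si(u)]+\frac{2\vv^2\theta}n\K[k_\vv\si(u)]+(\K-\K^\R)[k_\vv\si(u)].\notag
\end{align}
At a point of $\Delta_{1/\vv}$ we have, for $t'\le t$,
$$\int_\R p^\R_{t'}(x,x')|x'-\tfrac12|\,\d x'\le C\vv^2\sqrt s,\qquad\int_\R|p_{t'}^\R-p_{t'}|(x,x')\,\d x'\le C\e^{-c/\vv^3}.$$
Also $\K[|k_\vv|]\le R\log s$, and Gronwall's inequality gives $\|u\|_\infty\le C(z+\|Y\|_\infty+\|\tilde I\|_\infty)$. With \eqref{IV} and $t\le\vv^4s$, these bounds yield
\begin{equation}\label{REM}
|P_tf-a-P_t^\R v_\vv|\le C\vv s,\qquad|\mathcal R|\le C\vv^2s\,(1+|\theta|+\|Y\|_\infty+\|\tilde I\|_\infty).
\end{equation}

Let $p\ge12$. By \eqref{BDG}, scaling and Kolmogorov's criterion, $\sup_{\Delta_S}|\tilde I|$ has $L^p$ norm at most $C\sqrt p\,\vv S^{1/4}$ for $S\le1/\vv$. Summing over dyadic $S$, we see that $\|\tilde I/\vv\|_*$ has $L^p$ norm at most $C\sqrt p$. Since $Y(\frac12)=0$, the same argument gives this bound for $\sup_x|Y(x)|/(\vv+|x-\frac12|/\vv)$, and hence for $\|P_\cdot Y/\vv\|_*$. It also holds for $\|Y\|_\infty$ and $\|\tilde I\|_\infty$. Therefore, by \eqref{DOM},
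\begin{equation}\label{GT}
\P_h(\|\zeta\|_*>K\,|\,\theta)\le C\e^{-cK^2},\qquad K>0,\ |\theta|\le1/\vv.
\end{equation}
Lemma \ref{L2}$(i)$ now gives, for small $\vv$,
\begin{equation}\label{WS}
\P_h(w\notin\A_\vv^\pm\,|\,\theta)\le C\e^{-c\theta^2},\qquad1\le\pm\theta\le1/\vv.
\end{equation}

(4) \emph{The threshold is sharp.} Put $q_\vv(\theta)=\P_h(w\notin\A_\vv^+\cup\A_\vv^-\,|\,\theta)$. We claim that
\begin{equation}\label{SH}
\lim_{\vv\to0}\int_{-K_0}^{K_0}q_\vv(\theta)\,\d\theta=0,\qquad K_0>0.
\end{equation}
Let $\tilde I^0$ be the stochastic convolution of the deterministic function $\si(v(s,y))$ with $\xi$. Define $\zeta^0$ by \eqref{ZE}, with $\tilde I^0$ in place of $\tilde I+\mathcal R$. It is a function of $(Y,\xi)$, so it is independent of $\theta$ under $\P_h$.

Fix $\theta$ and work under $\Q_h(\,\cdot\,|\theta)$. By \eqref{PE}, step (3) and Gronwall's inequality, $w\to0$ in probability, uniformly on each $\Delta_S$. The identity \eqref{PE} and the bounds of step (3) also hold at any fixed point outside $\Delta$, with constants depending on the point. So $w(s,y)\to0$ in probability for all $(s,y)\in[1,\infty)\times\R$. By It\^o's isometry and dominated convergence,
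$$\vv^{-2}\E|\tilde I-\tilde I^0|^2(s,y)\le\int_1^s\!\!\int_{|y'|<1/(2\vv^2)}p^\R_{s-s'}(y,y')^2\,\E|\si(v+w)-\si(v)|^2(s',y')\,\d y'\d s'\to0.$$
By \eqref{BDG}, the fields $(\tilde I-\tilde I^0)/\vv$ are tight in each $C(\Delta_S)$, and the part $s\ge S$ contributes at most $CS^{-3/4}$ to the mean of their norm $\|\cdot\|_*$. Together with \eqref{REM}, this shows that $\|\zeta-\zeta^0\|_*\to0$ in probability. By \eqref{DOM} the same holds under $\P_h(\,\cdot\,|\theta)$.

For $K\ge K_0$, $\gamma>0$, $|\theta|\le K_0$ and small $\vv$, Lemma \ref{L2}$(ii)$ and \eqref{GT} give
$$q_\vv(\theta)\le C\e^{-cK^2}+\P_h\big(|\ell(\zeta-\zeta^0)|>\gamma\,\big|\,\theta\big)+\P_h\big(|\theta+\ell(\zeta^0)|\le2\gamma\,\big|\,\theta\big).$$
The second term tends to $0$. By independence, the integral of the third over $\theta$ is at most $4\gamma$. Letting $\vv\to0$, and then $K\to\infty$ and $\gamma\to0$, we obtain \eqref{SH}.

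(5) \emph{The bottleneck.} Regard $Z$ and $w$ as functions on $E_T$, and put
$$A=\{|Z-z|\le1,\ w\in\A_\vv^+\},\qquad B=\{|Z-z|\ge2\}\cup\{w\in\A_\vv^-\}.$$
Their distance is at least $\frac14\wedge\frac r2=\frac r2$, and $\Pi_h(B)\to1$. The density of $\theta$ is
$$m_\vv\,\e^{-2n\theta-2\vv^2\theta^2},\qquad m_\vv=2\vv(2\pi)^{-1/2}\e^{-z^2/2}.$$
Applying \eqref{WS} on a fixed interval of large positive $\theta$, we get $\Pi_h(A)\ge cm_\vv$. On the other hand, for $K_0\ge1$ and small $\vv$ we split according to $\theta>K_0$, $\theta<-K_0$ and $|\theta|\le K_0$. By \eqref{WS},
$$\frac{\Pi_h((A\cup B)^c)}{m_\vv}\le\int_{K_0}^\infty\big(\e^{-2n\theta}+C\e^{2n\theta-c\theta^2}\big)\d\theta+\e^{2nK_0}\int_{-K_0}^{K_0}q_\vv(\theta)\,\d\theta.$$
By \eqref{SH}, and since $K_0$ is arbitrary, the left side tends to $0$. So for each $\delta\in(0,\frac12)$, the pair $(A,B)$ is an $(r/2,\delta)$-bottleneck of $\Pi_h$ once $\vv$ is small.

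Let $O_\delta$ be the set of $h\in\BB$ for which $\Pi_h$ has an $(r/2,\delta)$-bottleneck. It is open by continuity in total variation. We have just found a point of $O_\delta$ within $\|k\|_{L^2}/n$ of any bounded $h_0\in\BB$, for all large $n$. So $O_\delta$ is dense. By Baire's theorem $\bigcap_{i\ge3}O_{1/i}$ is a dense $G_\delta$ subset of $\BB$, and on it both inequalities fail by Proposition \ref{P1}.
\end{proof}

\section{The optimal loss in the TCI}
We keep the setting of Section 3 and determine how badly the TCI can fail.

\begin{thm}\label{T2}
$(1)$ Assume {\bf(H)}, and let $u_0$ and $\P$ be admissible. There is $C<\infty$ such that, for all $Q\in\mathscr P(E_T)$ with $H:=H(Q|\Pi)\in(0,\infty)$,
$$\W_{2,T}(Q,\Pi)^2\le CH\exp\big[C(\log^+H^{-1})^{2/3}\big].$$

$(2)$ Let $b=0$ and $\si(u)=u^+\wedge1$. Let $\lambda\in(0,1)$, and let $\omega:[0,\infty)\to[0,\infty)$ be non-decreasing with $\omega(s)=o(s^{2/3})$ as $s\to\infty$. There exist a Lipschitz map $\Psi:\R\to E$, an $h\in\HH$ with $|h|_\HH\le\lambda$, and $Q_j\in\mathscr P(E_T)$ such that, for $u_0=\Psi(Z)$, the entropies $H_j=H(Q_j|\Pi_h)$ are positive, tend to $0$, and satisfy
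$$\W_{2,T}(Q_j,\Pi_h)^2\ge j\,H_j\exp\big[\omega(\log^+H_j^{-1})\big],\qquad j\ge1.$$
\end{thm}

\begin{proof}[Proof of Theorem \ref{T2}$(1)$]
By the Feldman--H\'ajek theorem (see \cite{B}), the cross-covariance of $G$ and $W$ under $\P$ is a Hilbert--Schmidt operator with singular values $\rho_i<1$. The second moment of $\d\P/\d\P_0$ under $\P_0$ is then $\prod_i(1-\rho_i^2)^{-1}<\infty$. Hence
\begin{equation}\label{CS}
\|F\|_{L^p(\P)}\le C\|F\|_{L^{2p}(\P_0)},\qquad p\ge1.
\end{equation}
We have $\|u\|_\infty\le C(1+\|u_0\|_\infty+\|I[\si(u)]\|_\infty)$. Under $\P_0$ both random terms have Gaussian tails, by Gaussian concentration and by \eqref{BDG}. So $\E_\P\e^{\alpha\|u\|_\infty^2}<\infty$ for some $\alpha>0$.

Let $D$ be the Malliavin derivative with respect to $(G,W)$ under $\P_0$, with values in $\ell^2\oplus\HH$. Differentiation of the mild equation (cf. \cite[Section 2.4]{N}) leads to
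\begin{equation}\label{MD}
Du_t(x)=DP_tu_0(x)+\big(0,\,1_{[0,t]}\,p_{t-\cdot}(x,\cdot)\si(u)\big)+\K[Db(u)](t,x)+I[D\si(u)](t,x).
\end{equation}
The first two terms are bounded by a deterministic constant, and $|Db(u)|+|D\si(u)|\le C|Du|$. To justify \eqref{MD} and estimate it, consider the Picard iterates $u^{(m)}$ with $u^{(0)}=P_\cdot u_0$. As in \cite{FK} we use the weighted norms $N_m=\sup_{t,x}\e^{-\beta t}\|Du_t^{(m)}(x)\|_{L^p(\P_0)}$. The Burkholder inequality and $\int p_t(x,y)^2\d y\le Ct^{-1/2}$ give
$$N_{m+1}\le C+C\big(\beta^{-1}+\sqrt p\,\beta^{-1/4}\big)N_m.$$
When $\beta$ is a large multiple of $p^2$, the coefficient of $N_m$ is at most $\frac12$. So $u_t(x)\in\mathbb D^{1,p}$ with $\|Du_t(x)\|_{L^p(\P_0)}\le\e^{Cp^2}$ for all $p\ge2$, and \eqref{MD} holds.

Let $J^2=1+2\sup|Du_t(x)|^2$, the supremum being over the dyadic grid points of $[0,T]\times[0,1]$. The last two terms of \eqref{MD} obey increment bounds of the form \eqref{BDG}. So Kolmogorov's criterion and \eqref{CS} give a constant $C_2$ with
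\begin{equation}\label{JP}
\|J\|_{L^p(\P)}\le\e^{C_2p^2},\qquad p\ge6.
\end{equation}

Since the covariance of $(G,W)$ is at most twice the identity, the Gaussian Poincar\'e inequality gives $\Var_\P(F)\le2\E_\P|DF|^2$ for smooth cylindrical $F$. By \eqref{CS} this extends to $F\in\mathbb D^{1,4}$. Let $X$ be the vector of values of $u$ on a finite dyadic grid, plus $\delta$ times an independent standard normal vector. By the chain rule, $X$ satisfies \eqref{WP} for $\delta\le1$. For small $\delta$, Proposition \ref{P2} applies with $\alpha$ and $K$ independent of the grid.

Take for $\nu$ the image of $Q$ under the same restriction and convolution. These operations do not increase the relative entropy, and bilinear interpolation embeds grid functions isometrically into $C([0,T]\times[0,1])$. Let $\delta\to0$ and then refine the grid. By lower semicontinuity of $\W_2$ under weak convergence,
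$$\W_{2,T}(Q,\Pi)^2\le C\big(M^2H+\e^{-M^2/C}+\E_\P[J^21_{\{J>M\}}]\big),\qquad M\ge1.$$
Choose $p=6+(\log^+H^{-1})^{1/3}$ and $M=\e^{(C_2+1)p^2}$. Then $\e^{-p^3}\le H$ and $\e^{-M^2/C}\le C'\e^{-p^3}$, while \eqref{JP} gives $\E_\P[J^21_{\{J>M\}}]\le M^2\e^{-p^3}$. So $\W_{2,T}(Q,\Pi)^2\le C''M^2H$, as required.
\end{proof}

For the second assertion we need a lower tail estimate for a linear equation. It is derived from Borell's reverse hypercontractivity \cite{Bo}, in the following case. If $\mathcal T$ is the Ornstein--Uhlenbeck operator which multiplies the $n$-th Wiener chaos by $2^{-n}$, then
\begin{equation}\label{RH}
\E\big[(\mathcal TF)^{-1}\big]\le\big(\E F^{1/2}\big)^{-2},\qquad0\le F\in L^2.
\end{equation}
Let $I_N$ denote the interval of length $N^{-1/2}$ centered at $\frac12$.

\begin{lem}\label{L3}
Let $V$ be a measurable function on $[0,1]$ with $10N1_{I_N}\le V\le30N$, and let $\xi$ be a space-time white noise. Let $\mathcal U$ solve
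$$\d\mathcal U_t=(\tfrac12\mathcal U_t''+V\mathcal U_t)\,\d t+\mathcal U_t\,\xi(\d t,\d x),\qquad\mathcal U_0=\phi,\quad\mathcal U_t\in E.$$
If $N$ is large enough in terms of $T$, then $\sup_{[0,T]\times[0,1]}\mathcal U>\e^{NT}$ with probability at least $1-\e^{-3NT}$.
\end{lem}

\begin{proof}
Let $\Lambda$ be the largest Dirichlet eigenvalue of $\frac12\partial_x^2+V$, with eigenfunction $\varphi\ge0$ and $\|\varphi\|_2=1$. Testing with the first Dirichlet eigenfunction of $I_N$ gives $5N\le\Lambda\le30N$. Hence $\|\varphi'\|_\infty\le\|\varphi''\|_1\le60N$. So $\varphi\le60N\phi$, and $\langle\phi,\varphi\rangle\ge1/(60N)$.

Let $\tilde{\mathcal U}$ solve the same equation with noise $2\xi$. Both solutions are non-negative by the comparison theorem \cite{DP}. Put $X=\langle\mathcal U_T,\varphi\rangle$ and $F=\langle\tilde{\mathcal U}_T,\varphi\rangle$. The chaos expansions show that $X=\mathcal TF$, and $\E F=\e^{\Lambda T}\langle\phi,\varphi\rangle$.

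Let $q_t$ be the Dirichlet heat kernel of $\frac12\partial_x^2+V$. The function $g(t)=\e^{-2\Lambda t}\sup_y\|q_t(\cdot,y)\|_2^2$ is non-increasing, and is at most $Ct^{-1/2}$ for $t\le1/N$. So $g(t)\le C(t^{-1/2}+\sqrt N)$. By It\^o's isometry, $m(t)=\e^{-2\Lambda t}\E\|\tilde{\mathcal U}_t\|_2^2$ satisfies
$$m(t)\le1+4\int_0^tg(t-s)m(s)\,\d s.$$
If $\beta$ is a large multiple of $\sqrt N$, then $4\int_0^\infty\e^{-\beta t}g(t)\d t\le\frac12$, so that $m(t)\le2\e^{\beta t}$. Thus $\E F^2\le2\e^{2\Lambda T+C\sqrt NT}$. By \eqref{RH} and H\"older's inequality, for large $N$,
$$\E X^{-1}\le\frac{\E F^2}{(\E F)^3}\le2(60N)^3\e^{C\sqrt NT-\Lambda T}\le\e^{-4NT}.$$
Since $X\le\sup\mathcal U$, Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}$(2)$]
Put $x_j=2^{-j}$. We shall choose inductively numbers $\lambda_j$ and $z_j$, with $\lambda_1=\lambda/2$, $0<\lambda_{j+1}\le\lambda_j/2$ and $z_{j+1}\ge2z_j+2$. We also choose $\chi_j\in E$ with $0\le\chi_j\le1$ and $\chi_j(x_i)=1_{\{i=j\}}$. Define $N_j$ by $10\sqrt TN_j^{3/4}=\lambda_jz_j$, and set
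$$h_j=\frac{10N_j}{z_j}1_{[0,T]\times I_{N_j}},\qquad h=\sum_jh_j,\qquad\Psi(z)=\sum_j\{\alpha_j(z)\phi-2\gamma_j(z)\chi_j\},$$
where
$$\alpha_j(z)=1\wedge{\rm dist}\big(z,(z_j,2z_j+1)^c\big),\qquad\gamma_j(z)=1\wedge{\rm dist}\big(z,(z_j-1,2z_j+1)^c\big).$$
Then $|h_j|_\HH=\lambda_j$, so $|h|_\HH\le\lambda$, and $\Psi$ is $3$-Lipschitz. The subsets of $E_T$
$$A_j=\{u_0(x_j)\le-1,\ \sup u\ge\tfrac12\},\qquad B_j=\{u_0(x_j)\ge0\}\cup\{\sup u\le0\}$$
are at distance at least $\frac12$. If $Z\notin(z_j-1,2z_j+1)$, then $u_0(x_j)\ge0$ and $u\in B_j$. So the events $\{u\in A_j\}$ and $\{u\in B_j\}$ depend only on the $j$-th term of $\Psi$. If $Z\in[z_j-1,z_j]$, then $u_0\le0$. In this case $u_t=P_tu_0\le0$, and again $u\in B_j$.

Suppose that the first $j-1$ terms and $\lambda_j$ have been chosen. Write $z=z_j$, $N=N_j$, $h'=h_1+\dots+h_j$ and $m=\P_0(Z>z)$. Note that $N$ is a fixed positive multiple of $z^{4/3}$. Hence, for large $z$ and all $Z\in[z,2z]$, the potential $V=Zh'$ satisfies the assumption of Lemma \ref{L3}.

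Let $\Omega'=\{z+\e^{-NT}\le Z\le2z\}$, and let $\hat u$ be the solution starting from $\alpha_j(Z)\phi$. Under $\Q_{h'}$ and given $Z$, it coincides with $\alpha_j(Z)\mathcal U$ until the latter reaches the level $1$. On $\Omega'$ we have $\alpha_j(Z)\ge\e^{-NT}$, so Lemma \ref{L3} gives
$$\Q_{h'}(\Omega',\ \sup\hat u<1)\le\e^{-3NT}m.$$
By It\^o's isometry and Gronwall's inequality, $\E_{\Q_{h'}}[1_{\Omega'}\|u_t-\hat u_t\|_2^2]\le C_N\|\chi_j\|_2^2$ for $t\le T$. The supremum of a function is lower semicontinuous under $L^2$ convergence, and $\sup\hat u\ge1$ implies that $\sup_x\hat u_t>\frac12$ at some rational time. Therefore, once $z$ is fixed, we may take the support of $\chi_j$ so small that
$$\Q_{h'}(\Omega',\ \sup u<\tfrac12)\le2\e^{-3NT}m.$$
On $\Omega'$ we also have $u_0(x_j)\le-1$. Moreover,
$$\P_0(\{Z>z\}\setminus\Omega')\le(2z\e^{-NT}+\e^{-z^2})m.$$
Combining these bounds with \eqref{DOM}, we obtain for large $z$
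$$\P_{h'}(Z>z,\ u\notin A_j)\le\e^{-3NT/4}m.$$

Recall that $u\in B_j$ whenever $Z\le z$. So, for large $z$, $(A_j,B_j)$ is a $(\frac12,\e^{-NT/2})$-bottleneck of $\Pi_{h'}$, and $\Pi_{h'}(A_j)>\e^{-z^2}$. Since $\omega(3z^2)=o(z^{4/3})$, we may also require
$$\e^{NT/2}\ge32j\,\e^{\omega(3z^2)}.$$
Fix such a $z=z_j$, and then $\chi_j$. Finally choose $\lambda_{j+1}\le\lambda_j/2$ so small that the bottleneck and the lower bound on the mass of $A_j$ persist for all correlations within $2\lambda_{j+1}$ of $h'$. This completes the induction.

These properties now hold for $\Pi_h$ and every $j$. Proposition \ref{P1} provides $Q_j$ with
$$\e^{-3z_j^2}\le H_j\le8\e^{-N_jT},\qquad\W_{2,T}(Q_j,\Pi_h)^2\ge\tfrac1{32}\e^{N_jT/2}H_j\ge j\,\e^{\omega(3z_j^2)}H_j.$$
Here we used $N_jT\le z_j^2$, which holds for large $z_j$. As $N_j\to\infty$ and $\omega$ is non-decreasing, the proof is complete.
\end{proof}

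We close with two comparisons. First, the TCI is stable under densities bounded above and below \cite{GRS}. So the theorem of \cite{WZ} remains true when the joint law of $(u_0,W)$ has such a density with respect to the product of its marginals. By Theorem \ref{T1}, boundedness cannot be replaced by closeness to $1$ in any $L^p$ with $p<\infty$, since $\d\P_h/\d\P_0$ and its reciprocal tend to $1$ in $L^p(\P_0)$ as $h\to0$.

Second, the spatial variable is essential in the elliptic examples. For the scalar equation $\d X_t=(2+\sin X_t)\,\d B_t$, the Lamperti transform $x\mapsto\int_0^x(2+\sin a)^{-1}\d a$ shows that $X$ is a Lipschitz function of $(X_0,B)$ in the uniform norm. Its law thus satisfies the TCI under all the Gaussian correlations considered here, whereas Theorem \ref{T1}(3) applies to \eqref{E} with the same coefficient. Note that the examples of Theorem \ref{T2}(2) use a degenerate $\si$. For a non-constant uniformly elliptic $\si$ we have shown that some loss is unavoidable, but have not determined its exact order.

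\begin{thebibliography}{99}
\bibitem{BWY} J. Bao, F.-Y. Wang, C. Yuan, Transportation cost inequalities for neutral functional stochastic equations, \emph{Z. Anal. Anwend.} 32 (2013).
\bibitem{BGL} S. Bobkov, I. Gentil, M. Ledoux, Hypercontractivity of Hamilton--Jacobi equations, \emph{J. Math. Pures Appl.} 80 (2001).
\bibitem{B} V. I. Bogachev, \emph{Gaussian Measures}, Amer. Math. Soc., 1998.
\bibitem{Bo} C. Borell, Positivity improving operators and hypercontractivity, \emph{Math. Z.} 180 (1982).
\bibitem{CG} P. Cattiaux, A. Guillin, On quadratic transportation cost inequalities, \emph{J. Math. Pures Appl.} 86 (2006).
\bibitem{DGW} H. Djellout, A. Guillin, L. Wu, Transportation cost-information inequalities and applications to random dynamical systems and diffusions, \emph{Ann. Probab.} 32 (2004).
\bibitem{DP} C. Donati-Martin, E. Pardoux, White noise driven SPDEs with reflection, \emph{Probab. Theory Related Fields} 95 (1993).
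\bibitem{EK} M. Escobedo, O. Kavian, Variational problems related to self-similar solutions of the heat equation, \emph{Nonlinear Anal.} 11 (1987).
\bibitem{FU} D. Feyel, A. S. \"Ust\"unel, Monge--Kantorovitch measure transportation and Monge--Amp\`ere equation on Wiener space, \emph{Probab. Theory Related Fields} 128 (2004).
\bibitem{FK} M. Foondun, D. Khoshnevisan, Intermittence and nonlinear parabolic stochastic partial differential equations, \emph{Electron. J. Probab.} 14 (2009).
\bibitem{GJ} I. Gasteratos, A. Jacquier, Transportation-cost inequalities for non-linear Gaussian functionals, arXiv:2310.05750.
\bibitem{GRS} N. Gozlan, C. Roberto, P.-M. Samson, Characterization of Talagrand's transport-entropy inequalities in metric spaces, \emph{Ann. Probab.} 41 (2013).
\bibitem{KS} D. Khoshnevisan, A. Sarantsev, Talagrand concentration inequalities for stochastic partial differential equations, arXiv:1709.07098.
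\bibitem{LSZ} Y. Li, S. Shang, T. Zhang, Transportation cost inequalities for stochastic reaction diffusion equations on the whole line $\R$, arXiv:2305.19739.
\bibitem{MZ} S.-E. A. Mohammed, T. Zhang, The substitution theorem for semilinear stochastic partial differential equations, \emph{J. Funct. Anal.} 253 (2007).
\bibitem{N} D. Nualart, \emph{The Malliavin Calculus and Related Topics}, 2nd ed., Springer, 2006.
\bibitem{R} S. Riedel, Transportation-cost inequalities for diffusions driven by Gaussian processes, arXiv:1403.2585.
\bibitem{SZ} S. Shang, T. Zhang, Quadratic transportation cost inequalities under uniform distance for stochastic reaction diffusion equations driven by multiplicative space-time white noise, arXiv:1904.13162.
\bibitem{SZ2} S. Shang, T. Zhang, Transportation-cost inequalities for invariant measures of stochastic reaction-diffusion equations driven by space-time white noise, arXiv:2607.17087.
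\bibitem{T} M. Talagrand, Transportation cost for Gaussian and other product measures, \emph{Geom. Funct. Anal.} 6 (1996).
\bibitem{W} J. B. Walsh, An introduction to stochastic partial differential equations, \emph{Lecture Notes in Math.} 1180, Springer, 1986.
\bibitem{WZ} F.-Y. Wang, T. Zhang, Talagrand inequality on free path space and application to stochastic reaction diffusion equations, arXiv:1906.07543.
\end{thebibliography}
\end{document}
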